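# Filter Order Required for Monotonic Convergence of Noncausal Zero-Phase Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-padded zero-phase Iterative Learning Control (ILC) law of Krishnamoorthy and Tsao converges monotonically in the peak norm when the band coefficients of its transition matrix have absolute sum below one. We determine how long the learning filter must be for this to be possible. The setting is an exact model, no forgetting filter, and $s$ pairs of complex non-minimum phase zeros at distance of order $\delta$ from the unit circle. We give an arithmetic lower bound on the filter order, which is attained up to a constant factor when the zero frequencies have no low order resonance. We then treat every $p$-norm with $p\ne2$. Put $\beta=1+\min(p,p')$. For almost every fixed set of zero frequencies, the least order as $\delta\to0$ is $\delta^{-2s/(2s+\beta)+o(1)}$. Arbitrary banded gains, even time-varying ones, reduce this to $\delta^{-s/(s+\beta)+o(1)}$ and no further, provided that the contraction is uniform in the trial length. In the 2-norm the order does not grow at all.

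## Nomenclature

Bold symbols denote lifted vectors and matrices. A *filter* is a real Laurent polynomial $b(z)=\sum_{|k|\le m}b_kz^k$. Its *degree* is the least such $m$, and it is *zero-phase* if $b_k=b_{-k}$. Its induced norm on $\ell^p(\mathbb Z)$ is $\|b\|_p$, which is the same for real and complex signals. With $1/p+1/p'=1$ we have $\|b\|_p=\|b\|_{p'}\le\|b\|_1=\sum|b_k|$. Positive constants $c,C$ may change from line to line and never depend on $\delta$.

## I. Introduction

A convergent learning law can make the error grow for many trials before reducing it, so ILC designs usually aim at monotonic convergence [2], [3]. Krishnamoorthy and Tsao [1] showed that zero padding gives a noncausal zero-phase law a symmetric banded Toeplitz (SBT) transition matrix. An $H_\infty$ test then guarantees convergence. The stronger test

$$|a_0|+2\sum_{k\ge1}|a_k|<1\tag{1}$$

on the band coefficients guarantees monotonic convergence in the 1-, 2- and $\infty$-norms. Their example has one real unstable zero and passes (1) without an additional filter.

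This leaves three questions. How long a filter does (1) need in general? How much is saved by giving up the SBT structure? How much is saved by replacing the peak norm with a norm close to the 2-norm? We answer them for the nominal law without forgetting and $s$ pairs of lightly damped complex zeros. For almost every fixed set of zero frequencies, the least order is $\delta^{-e+o(1)}$, with $e$ as follows.

| Norm | Zero-phase law of [1] | Any banded gain, uniformly in the trial length |
|---|---|---|
| $p=1,\infty$ | $s/(s+1)$ | $s/(s+2)$ |
| $p$ or $p'$, where $1<p<2$ | $2s/(2s+p+1)$ | $s/(s+p+1)$ |
| $p=2$ | $0$ | $0$ |

The exponents do not tend to zero as $p\to2$. For condition (1) itself we also find the order up to constants, for every such plant without a low order resonance.

We know of no earlier estimate of these orders. The closest work falls into three groups.

1. In $\ell^1$ feedback design, optimal controllers can have arbitrarily high order [4]. That result concerns optimality, whereas ours concerns feasibility. A link between a single eigenvalue near the unit circle and rational approximation appears in Karpelevich's theorem on stochastic matrices [5].
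2. Monotone difference schemes for anisotropic diffusion need wide stencils. This was found by Motzkin and Wasow [6], quantified by Kocan [7], and treated by lattice reduction by Fehrenbach and Mirebeau [8]. Our peak norm design borrows their idea of decomposing a quadratic form over lattice vectors.
3. Contractions of $L^p$ are rigid when $p\ne2$. See Andô [9] on projections, Langer and Maz'ya [10] on differential operators of order above two, and Li and Sire [11] on fractional Laplacians. Our lower bound makes quantitative the duality argument used for projections.

Section II reduces the problem to filter design. Section III treats condition (1), and Section IV treats general norms and gains. Section V gives an example. Two auxiliary constructions are proved in the appendices.

## II. Problem Setup

### A. Learning Law

As in [1], the invertible part of the plant is cancelled. We take the remainder to be

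$$G^-(z^{-1})=\prod_{j=1}^s(1-\zeta_jz^{-1})(1-\bar\zeta_jz^{-1}),\qquad \zeta_j=e^{\delta_j+\mathrm i\omega_j}.$$

The frequencies $\omega_j\in(0,\pi)$ are distinct, $0<\delta\le1$, and $\delta\le\delta_j\le\kappa\delta$ for a fixed $\kappa$.

Let $\mathbf N$ pad an input of length $n$ with $2s$ zeros at each end, and let $\mathbf G^-$ be the lifted plant. The error, update and transition matrix are

$$\mathbf e=\mathbf r-\mathbf G^-\mathbf N\bar{\mathbf u},\qquad \bar{\mathbf u}^+=\bar{\mathbf u}+\mathbf F\mathbf e,\qquad \mathbf A=\mathbf I-\mathbf F\mathbf G^-\mathbf N .$$

Thus $\mathbf F\mathbf e^+=\mathbf A\mathbf F\mathbf e$. We call a family of gains *$p$-monotone* if $\sup_n\|\mathbf A\|_p<1$. It has *order* at most $m$ if $\mathbf F_{t,t'}=0$ whenever $|t+2s-t'|>m$.

The law of [1] is $\mathbf F=\alpha\mathbf N^T(\mathbf G^-)^T\mathbf Q_e$, where we allow any zero-phase filter $Q_e$. Its order is $2s+\deg Q_e$, and it is $\infty$-monotone exactly when (1) holds. Let $m_p^{\rm zp}$ be the least order of a $p$-monotone law of this form. Let $m_p^{\rm all}$ be the least order when $\mathbf F$ is an arbitrary real matrix for each $n$.

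Taking $Q_e=1$ and $\alpha$ small gives $m_2^{\rm zp}=2s$.

### B. Reduction to Filter Design

**Lemma 1.** *The number $m_p^{\rm zp}$ is the least degree of a zero-phase filter $b$ with*

$$b(\zeta_1)=\dots=b(\zeta_s)=0,\qquad\|1-b\|_p<1.\tag{2}$$

*The least degree of any filter satisfying (2) differs from $m_p^{\rm all}$ by at most $2s$.*

*Proof.* Because of the padding, $\mathbf G^-\mathbf N$ performs an untruncated convolution. A Toeplitz gain with filter $F$ therefore makes $\mathbf A$ a finite section of $1-FG^-$, and $\sup_n\|\mathbf A\|_p=\|1-FG^-\|_p$. A filter vanishing at the $\zeta_j$ is divisible by $G^-(z^{-1})$. If it is zero-phase, it is divisible by $G^-(z)G^-(z^{-1})$. This settles the case of Toeplitz gains.

For a general gain of order $m$, let $a^{(n)}_k$ be the sum of the $k$th diagonal of $\mathbf A$, divided by $n$. The filter $a^{(n)}$ has degree at most $m+2s$. It is the average of $n$ shifts of $\operatorname{diag}(\dots,\mathbf A,\mathbf A,\dots)$, so $\|a^{(n)}\|_p\le\|\mathbf A\|_p$. All but boundedly many rows of $\mathbf I-\mathbf A$ annihilate $(\zeta_j^t)_t$, and the entries of $\mathbf A$ are bounded. Hence $a^{(n)}(\zeta_j)\to1$. Take $b=1-a$ for a limit point $a$. ∎

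Call a convolution operator $b$ *accretive* if $\|e^{-tb}\|_p\le1$ for all $t\ge0$. These operators form a convex cone containing every $1-z^k$.

**Lemma 2.** *Suppose every open orthant of $\mathbb C^s=\mathbb R^{2s}$ contains the vector $(b(\zeta_j))_j$ of some accretive filter of degree at most $m$. Then (2) has a solution of degree at most $m$. The solution is zero-phase if these filters are.*

*Proof.* A convex cone other than the whole space lies in a closed half-space, and so misses an open orthant. Hence some nonnegative combination $\tilde b$ of the given filters equals $-1$ at every $\zeta_j$. Put $b=\alpha(1+\tilde b)$. For small $\alpha>0$,

$$\|1-b\|_p\le\|e^{-b}\|_p+O(\alpha^2)\le e^{-\alpha}+O(\alpha^2)<1.\qquad∎$$

### C. Resonances

The arithmetic of the frequencies enters through two lattices in $\mathbb R^{s+1}$:

$$\Lambda=\{(k,\varepsilon):k\in\mathbb Z,\ \varepsilon-k\omega\in2\pi\mathbb Z^s\},\qquad
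\Gamma=\{(\eta,h):h\in\mathbb Z^s,\ \eta+h\cdot\omega\in2\pi\mathbb Z\}.$$

Here $\Gamma=2\pi\Lambda^*$, where $\Lambda^*$ is the dual lattice. A point of $\Gamma$ with small $\eta$ is a near resonance among the frequencies. Coordinates are numbered $0,\dots,s$, with unit vectors $e_0,\dots,e_s$.

## III. Monotonic Convergence in the Peak Norm

Define

$$M=\max_{(\eta,h)\in\Gamma\setminus\{0\}}\frac{|\eta|}{\eta^2+\delta^2|h|^2},\qquad\text{so that}\quad\frac1{2\pi}\le M\le\frac1{2\delta}.$$

**Theorem 1.** *There are constants $c,C,H$, depending only on $s$ and $\kappa$, such that every plant of Section II satisfies*

$$cM\le m_\infty^{\rm zp}\le C/\delta .$$

*Moreover, $m_\infty^{\rm zp}\le CM$ provided that*

$$\eta^2+\delta^2|h|^2\ge H^2\delta^2\quad\text{on }\Gamma\setminus\{0\}.\tag{3}$$

Condition (3) restricts only the finitely many $h$ with $|h|<H$.

### A. Lower Bound

Let $b$ be a zero-phase solution of (2) of degree $m$, with $p=\infty$. We may assume $m\kappa\delta\le1$, since $M\le1/(2\delta)$.

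The norm condition gives $b_0>\sum_{k\ne0}|b_k|$. For $1\le k\le m$ put $w_k=2|b_k|/b_0$, so that $\sum w_k<1$. Write $-b_k=|b_k|e^{\mathrm i\phi_k}$ with $\phi_k\in\{0,\pi\}$. Let $\varepsilon_{kj}\in[-\pi,\pi]$ be congruent to $k\omega_j+\phi_k$ modulo $2\pi$. Then $b(\zeta_j)=0$ reads

$$\sum_kw_k\cosh(k\delta_j+\mathrm i\varepsilon_{kj})=1.\tag{4}$$

Let $S=\sum w_kk^2>0$. The real part of (4) gives

$$\sum w_k(1-\cos\varepsilon_{kj})\le\sum w_k(\cosh k\delta_j-1),\qquad\text{hence}\quad\sum w_k|\varepsilon_k|^2\le C\delta^2S .$$

The imaginary part is $\sum w_k\sinh(k\delta_j)\sin\varepsilon_{kj}=0$. Dividing it by $\delta_j$ and comparing term by term with $k\varepsilon_{kj}$, we get

$$\Big|\sum w_kk\varepsilon_{kj}\Big|\le C\sum w_kk(\varepsilon_{kj}^2+k^2\delta^2)\le Cm\delta^2S .$$

Take $(\eta,h)\in\Gamma\setminus\{0\}$. If $m|\eta|>\pi/4$, then $m\ge c/|\eta|$. Otherwise $h\neq 0$ and $\sin(2k|\eta|)\ge k|\eta|$ for $k\le m$. Also $2h\cdot\varepsilon_k\equiv-2k\eta$ modulo $2\pi$. Since $|\sin x-x|\le x^2$, the last two displays give

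$$|\eta|S\le\Big|\sum w_kk\sin(2h\cdot\varepsilon_k)\Big|\le Cm\delta^2|h|^2S .$$

In both cases $m\ge c|\eta|/(\eta^2+\delta^2|h|^2)$. Hence $m\ge cM$.

### B. Filter Design

Let $k=\lceil\delta^{-1}\log 8s\rceil$ and

$$b=\prod_\zeta(1-\zeta^{-k}z^k)(1-\zeta^{-k}z^{-k}),$$

where $\zeta$ runs over all $2s$ zeros. Then $\|1-b\|_1\le(1+\frac1{8s})^{4s}-1<1$, which proves the bound $C/\delta$. For the remaining claim we may therefore assume that $M\delta$ is below any fixed constant.

The following lemma is proved in Appendix A.

**Lemma 3.** *Let $\Lambda\subset\mathbb R^d$ be a lattice and $D$ a positive definite matrix. There is a finite sum $D=\sum c_vvv^T$, with $c_v>0$ and $v\in\Lambda$, whose vectors satisfy*

$$|v\cdot\xi|\le C_d\sup_{w\in\Lambda^*\setminus\{0\}}\frac{|w^TD\xi|}{w^TDw}\qquad\text{for all }\xi\in\mathbb R^d .$$

Choose any signs $\sigma_j,\sigma_j'$. Let the nonzero entries of $D$ be

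$$D_{00}=1,\qquad D_{jj}=\delta_j^2(1+\sigma_j/2),\qquad D_{0j}=D_{j0}=\sigma_j'M\delta^2 .$$

For $w=(\eta,h)\in\Gamma\setminus\{0\}$ put $E=\eta^2+\delta^2|h|^2$. Since $M\delta$ is small, $D$ is positive definite and $w^TDw\ge E/4$. Furthermore,

$$|w^TDe_0|\le|\eta|+CM\delta^2|h|\le CME,\qquad |w^TDe_j|\le C\delta\sqrt E\le CE/H,$$

where the last step uses (3). Lemma 3 therefore gives vectors $v=(k,\varepsilon)$ with $|k|\le CM$ and $|\varepsilon|\le C/H$.

The filter $b=\sum c_v\big(1-\tfrac12(z^k+z^{-k})\big)$ is zero-phase and accretive. With $y=k\delta_j+\mathrm i\varepsilon_j$ we have

$$b(\zeta_j)=\sum c_v(1-\cosh y),\qquad\sum c_v|y|^2\le C\delta^2,\qquad|y|\le y_*:=C(M\delta+1/H).$$

For small $y$,

$$\operatorname{Re}\cosh y=1+\tfrac12(k^2\delta_j^2-\varepsilon_j^2)+O(|y|^4),\qquad\operatorname{Im}\cosh y=k\delta_j\varepsilon_j\big(1+O(|y|^2)\big).$$

Summing gives

$$\operatorname{Re}b(\zeta_j)=\tfrac14\delta_j^2\big(\sigma_j+O(y_*^2)\big),\qquad\operatorname{Im}b(\zeta_j)=-\delta_jM\delta^2\big(\sigma_j'+O(y_*)\big).$$

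When $H$ is large and $M\delta$ is small, these values reach every orthant. Lemma 2 completes the proof of Theorem 1. ∎

## IV. Monotonic Convergence in the $p$-Norm

Call $\omega$ *generic* if for every $\tau>s$ there is $c>0$ with

$$|\eta|\ge c|h|^{-\tau}\qquad\text{for all }(\eta,h)\in\Gamma,\ h\ne0.\tag{5}$$

Almost every $\omega$ is generic, by the Borel–Cantelli lemma.

**Theorem 2.** *Fix a generic $\omega$ and $p\in[1,\infty]$ with $p\ne2$. Put $\beta=1+\min(p,p')$. As $\delta\to0$,*

$$m_p^{\rm zp}=\delta^{-\frac{2s}{2s+\beta}+o(1)},\qquad m_p^{\rm all}=\delta^{-\frac{s}{s+\beta}+o(1)} .$$

By Lemma 1 we may assume $1\le p<2$, so that $\beta=p+1$. We use two standard tools.

*Transference* [12]. If $\mathbb Z^d$ acts on an $L^p$ space by isometries $U^n$ and $a\in\ell^1(\mathbb Z^d)$, then $\|\sum a_nU^n\|$ is at most the norm of convolution by $a$ on $\ell^p(\mathbb Z^d)$.

*Density.* For $0<\sigma<s<\tau$, the covering radii of

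$$\Lambda_m=\{(k/m,\ m^{1/\tau}\varepsilon):(k,\varepsilon)\in\Lambda\},\qquad\Gamma_m=\{(m\eta,\ m^{-1/\sigma}h):(\eta,h)\in\Gamma\}$$

tend to zero as $m\to\infty$. Indeed, the covering radius of a lattice is at most a dimensional constant divided by the length of the shortest nonzero dual vector [13]. For $\Lambda_m$ that length tends to infinity by (5). For $\Gamma_m$ it does so by Khintchine's transference principle [14], which turns (5) into $|\varepsilon|\ge c|k|^{-1/\sigma'}$ on $\Lambda$, for $k\neq0$ and every $0<\sigma'<s$.

### A. Lower Bound

Write $b[\theta]=b(e^{\mathrm i\theta})$. The next lemma says that a contraction which learns slowly at two frequencies also learns slowly along their arithmetic progression.

**Lemma 4.** *If $1<p<2$ and $\|1-b\|_p\le1$, then for all real $\theta_0,\theta_1$ and integers $h$,*

$$|b[\theta_0+h(\theta_1-\theta_0)]|\le C_p(1+|h|)^{p+1}\big(|b[\theta_0]|+|b[\theta_1]|\big).$$

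*Proof.* Let $q=p'$ and $\psi(h)=b[\theta_0+h(\theta_1-\theta_0)]$. Take any $E>|\psi(0)|+|\psi(1)|$. Apply transference to the isometry $f(x)\mapsto e^{\mathrm i\theta_0}f(x+\theta_1-\theta_0)$ of $L^q(\mathbb T)$. It shows that the Fourier multiplier $1-\psi$ is a contraction, and in particular $\operatorname{Re}\psi\ge0$. For $t>0$ the multiplier $(1+t\psi)^{-1}$ is a convex combination of powers of $1-\psi$, so it is also a contraction.

Put $u=1-e^{\mathrm ix}$ and $v=|u|^{p-2}u$. The Fourier coefficients $\gamma_h$ of $|u|^{p-2}$ are even in $h$. They obey the classical recursion $\gamma_h/\gamma_{h-1}=(h-p/2)/(h-1+p/2)$ for $h\ge1$. Hence $\gamma_h\asymp(1+|h|)^{1-p}$ and

$$|\hat v(h)|=|\gamma_h-\gamma_{h-1}|\ge c(1+|h|)^{-p}.$$

Define $w$ by $\hat w=-\hat v\,t\psi/(1+t\psi)$, so that $\|v+w\|_q\le\|v\|_q$. Since $q\ge2$, Taylor's formula gives

$$|v+w|^q\ge|v|^q+q\operatorname{Re}(|v|^{q-2}\bar vw)+c|v|^{q-2}|w|^2 .$$

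Here $|v|^{q-2}v=u$ contains only the frequencies $0$ and $1$, and $|v|^{q-2}=|u|^{2-p}$. Integrating yields

$$\int|u|^{2-p}|w|^2\le C\big(|\hat w(0)|+|\hat w(1)|\big)\le CtE .$$

A trigonometric polynomial $P$ of degree at most $L$, where $L\ge1$, satisfies $\int|P|^2|u|^{p-2}\le CL^{2-p}\|P\|_2^2$. To see this, split the integral at $|x|=1/L$ and use $\|P\|_\infty^2\le CL\|P\|_2^2$. By Cauchy–Schwarz and duality,

$$\sum_{|h|\le L}|\hat w(h)|^2\le CL^{2-p}tE .$$

Call $h$ *bad* if $t|\psi(h)|\ge1$. For such $h$ we have $|\hat w(h)|\ge|\hat v(h)|/2$. So there are at most $CL^{p+2}tE$ bad integers in $[-L,L]$.

First take $L=2$ and $t=c/E$, so that none is bad. This proves

$$|b[2\theta_1-\theta_0]|\le C\big(|b[\theta_0]|+|b[\theta_1]|\big)\quad\text{for all }\theta_0,\theta_1.\tag{6}$$

For general $h\ne0$ take $L=3|h|$ and $t=c/(|h|^{p+1}E)$, so that at most $|h|$ integers in $[-L,L]$ are bad. There is then $h_1\in[-|h|,|h|]$ such that neither $h_1$ nor $h_2=2h_1-h$ is bad. By (6), $|\psi(h)|\le C(|\psi(h_1)|+|\psi(h_2)|)\le C/t$. ∎

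Now let $1<p<2$, and let $b$ solve (2) with degree at most $m$. We may assume that $m$ exceeds a fixed constant and that $m\delta\le1$. Put $E=\max_j|b[\omega_j]|$ and $K=\max_\theta|b[\theta]|>0$. Since $b$ is real, $|b[-\theta]|=|b[\theta]|$.

Apply Lemma 4 to each pair $-\omega_j,\omega_j$, and then apply (6) $s$ times. This gives

$$\Big|b\Big[\omega_1+2\sum_j(2h_j-1)\omega_j\Big]\Big|\le C(1+|h|)^\beta E,\qquad h\in\mathbb Z^s .$$

By the density of $\Gamma_m$, the frequencies on the left with $|h|\le m^{1/\sigma}$ come within $1/(2m)$ of every point of the circle. Bernstein's inequality therefore gives

$$K\le Cm^{\beta/\sigma}E.\tag{7}$$

Next expand $0=b[\omega_j-\mathrm i\delta_j]$ about $\omega_j$, bounding the $l$th derivative by $m^lK$. This gives $E\le Cm\delta K$. If $b$ is zero-phase, then $b[\theta]$ is real for real $\theta$. The real part of the expansion then contains only even terms, so $E\le C(m\delta)^2K$.

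With (7), we obtain $m^{1+\beta/\sigma}\delta\ge c$ in general and $m^{2+\beta/\sigma}\delta^2\ge c$ for zero-phase filters. Letting $\sigma\uparrow s$ proves both lower bounds. The case $p=1$ follows on letting $p\downarrow1$, because $\|1-b\|_p\le\|1-b\|_1$.

### B. Filter Design

We build an operator on $\mathbb Z^d$, where $d=s+1$, and fold it onto the time axis. From here on $n$ denotes a point of $\mathbb Z^d$, $T^n$ is translation by $n$, and $T_i=T^{e_i}$. Appendix B proves the following.

**Lemma 5.** *Let $1<p<2$ and $2<\gamma<p+1$. There are $\vartheta\in(0,1]$ and $C$ with the following property. For any $f_0,\dots,f_s\in\mathbb R^d$ with $|f_i-e_i|\le\vartheta$, there is an operator $B=\sum B_nT^n$, with real, even and summable coefficients, such that:*

1. *$B_n=0$ unless $n$ is within distance $C$ of one of the lines $\mathbb Rf_1,\dots,\mathbb Rf_s$.*
2. *$B+\frac12\sum_i\mu_i(T_i-T_i^{-1})$ is accretive on $\ell^p(\mathbb Z^d)$ for all real $\mu$ with $|\mu|\le\vartheta$.*
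3. *If $\xi\in\mathbb C^d$, $|\xi|\le1$, and $\operatorname{Re}\xi\cdot f_i=0$ for $i\ge1$, then $\big|\sum B_ne^{\xi\cdot n}+(\xi\cdot f_0)^2\big|\le C|\xi|^\gamma$.*

Fix $\tau>s$ and $\lambda>1$. Put $r=\delta^{1/(\tau+\lambda)}$ and $m=r^{-\tau}$, so that $m\delta=r^\lambda$. By density there are $(k_i,\varepsilon_i)\in\Lambda$ such that the matrix $V$ with columns $(k_i/m,\varepsilon_i/r)$ tends to the identity as $\delta\to0$. Given $t_j\in\{\pm\frac12,\pm2\}$, set

$$f_0=V^{-1}\Big(e_0+\sum_jt_j\frac{m\delta_j}{r}e_j\Big),\qquad f_j=V^{-1}e_j\quad(j\ge1).$$

Since $\lambda>1$, we have $f_i\to e_i$, and Lemma 5 applies for small $\delta$.

Let $k(n)=\sum n_ik_i=m\,e_0^TVn$ and $b(z)=\sum B_nz^{k(n)}$. By property 1, $b$ is a zero-phase filter of degree at most $Cm$. It is accretive by transference. Moreover $\zeta_j^{k(n)}=e^{\xi\cdot n}$ with $\xi=V^T(m\delta_je_0+\mathrm i\,re_j)$. This vector has $|\xi|=O(r)$, satisfies the hypothesis of property 3, and gives $\xi\cdot f_0=m\delta_j(1+\mathrm it_j)$. Therefore

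$$b(\zeta_j)=(m\delta_j)^2(t_j^2-1-2\mathrm it_j)+O(r^\gamma).\tag{8}$$

*Zero-phase gains.* Take $1<\lambda<\gamma/2$. The first term of (8) dominates, and the four values of $t_j$ place it in the four quadrants. Lemma 2 gives $m_p^{\rm zp}\le C\delta^{-\tau/(\tau+\lambda)}$. Let $\tau\downarrow s$, $\lambda\uparrow\gamma/2$ and $\gamma\uparrow\beta$.

*General gains.* Take $1<\lambda<\gamma$, and fold the operator in property 2 with $\mu=-\vartheta f_0/2$. Now (8) is $o(m\delta)$. The added term contributes

$$\sum_i\mu_i\sinh\xi_i=-\tfrac12\vartheta m\delta_j(1+\mathrm it_j)+O(r^3).$$

So the real parts are negative, and the imaginary parts have any prescribed signs.

By the density of $\Lambda_m$, choose $|k|\le m$ with $k\omega_j$ within $r$ of $\pi$ for a prescribed set of indices $j$, and within $r$ of $0$ for the others, modulo $2\pi$. Add the accretive filter $\kappa\vartheta m\delta(2-z^k-z^{-k})$. Up to $o(m\delta)$, this raises the prescribed real parts by $4\kappa\vartheta m\delta$ and changes nothing else. Every orthant is reached, so $m_p^{\rm all}\le C\delta^{-\tau/(\tau+\lambda)}$. Let $\tau\downarrow s$, $\lambda\uparrow\gamma$ and $\gamma\uparrow\beta$.

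*The case $p=1$.* For general gains use $B=\sum_i(2-T_i-T_i^{-1})$, $\vartheta=1$ and $1<\lambda<2$. The operator in property 2 is then a nonnegative combination of the $1-T_i^{\pm1}$. The value of $B$ at $\xi$ is $O(r^2)=o(m\delta)$, so the preceding argument applies.

For zero-phase gains use Theorem 1. Condition (3) holds for small $\delta$. By (5), each term of $M$ with $h\neq0$ is at most

$$C\min\big(|h|^\tau,\ 1/(\delta|h|)\big)\le C\delta^{-\tau/(\tau+1)}.\tag{9}$$

Letting $\tau\downarrow s$ completes the proof of Theorem 2. ∎

## V. Numerical Example

Consider one pair of zeros $\rho e^{\pm\mathrm i\omega}$, with $\rho=e^\delta$ and $\delta$ small. In all three cases below, $Q_e=1$ and a small $\alpha$ pass the $H_\infty$ test.

1. Let $\omega=\pi/3$. Then $(1+\rho z^{-1})G^-=1+\rho^3z^{-3}$. Taking $Q_e$ proportional to $(1+\rho z)(1+\rho z^{-1})$ gives $b=1+\frac{\rho^3}{1+\rho^6}(z^3+z^{-3})$. Condition (1) holds with order 3 for every $\delta$.
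2. Let $\omega=\pi/3+\delta$. Then $(-6\delta,6)\in\Gamma$, so $M\ge1/(12\delta)$. By Theorem 1, this small detuning raises the least order to $\Theta(1/\delta)$.
3. Let $\omega=\pi(3-\sqrt5)$. Then (5) holds with $\tau=1$, and (9) gives $M\le C\delta^{-1/2}$. A Fibonacci number $h\asymp\delta^{-1/2}$ gives the reverse bound. So (1) needs order $\Theta(\delta^{-1/2})$. By Theorem 2, the exponent drops to $1/3$ for general gains. In the 4-norm the two exponents are $6/13$ and $3/10$.

## VI. Conclusions

For lightly damped complex zeros with generic frequencies, the monotonicity condition of [1] requires a filter whose order grows as a power of $1/\delta$. Giving up zero phase, or moving $p$ towards 2, lowers that power by the amounts found here. Time-varying gains do not lower it further, and only $p=2$ removes it. These results concern the existence of a contraction for the nominal model. The designs impose no low pass shape on $Q_e$, and we have not estimated their convergence rate or robustness.

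## Appendix A

*Proof of Lemma 3.* After a linear change of variables, $D=I$. Take an LLL-reduced basis $w_1,\dots,w_d$ of $\Lambda^*$ [15]. Its Gram–Schmidt form is $w_i=\sum_{j\le i}\mu_{ij}w_j^*$, where $\mu_{ii}=1$ and $|\mu_{ij}|\le\frac12$ for $j<i$. The numbers $t_j=2^j|w_j^*|^2$ are nondecreasing. Put $t_0=0$ and $u_j=(\mu_{ij})_i$. The Gram matrix of the basis is

$$P=\sum_l(t_l-t_{l-1})P_l,\qquad P_l=\sum_{j\ge l}2^{-j}u_ju_j^T .$$

The matrix $P_l$ is supported on the coordinates $l,\dots,d$, and its eigenvalues there lie between positive constants depending only on $d$. On those coordinates write $P_l=cI+\sum y_iy_i^T$. Round the $y_i$ to rational vectors with a large fixed denominator, so that $cI$ plus the rounding error is diagonally dominant. Such a matrix is a nonnegative combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. Hence $P=\sum c_nnn^T$ with $c_n>0$ and integer vectors $|n|\le C$.

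Let $V$ have as columns the dual basis $v_1,\dots,v_d$ of $\Lambda$. Then $I=VPV^T=\sum c_n(Vn)(Vn)^T$. It remains to show that $|v_i\cdot\xi|\le CS$, where $S=\max_i|w_i\cdot\xi|/|w_i|^2$.

Write $\xi=\sum x_jw_j^*$. Then $w_i\cdot\xi=\sum_{j\le i}\mu_{ij}|w_j^*|^2x_j$. Both $|w_i|$ and the $|w_j^*|$ with $j\le i$ are at most $C|w_i^*|$. By induction, $|x_i|\le CS$. The numbers $v_i\cdot\xi$ are the coordinates of $\xi$ in the basis $(w_i)$. They are obtained from the $x_j$ by inverting a bounded unit triangular matrix, so they obey the same bound. ∎

## Appendix B

*Proof of Lemma 5.* Write $x^{\langle a\rangle}=|x|^a\operatorname{sgn}x$. Put $Ju=u^{\langle p-1\rangle}$, $W=J'$ and $c_p=4(p-1)/p^2$. By differentiating $\|e^{-tB}u\|_p^p$, we see that a bounded operator $B$ is accretive if $\langle Bu,Ju\rangle\ge0$ for all finitely supported real $u$.

**Step 1: a two-point identity.** For $g_i=u_i^{\langle p/2\rangle}$ define $\chi$ by

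$$(u_1-u_2)(Ju_1-Ju_2)=c_p\big[(g_1-g_2)^2+\chi(g_1,g_2)\big].$$

This is the defect in the classical Stroock–Varopoulos inequality. Explicitly,

$$c_p\chi=\tfrac12\iint_{[u_1,u_2]^2}\big(\sqrt{W(x)}-\sqrt{W(y)}\big)^2dx\,dy .$$

So $\chi$ is positive off the diagonal, and away from the origin it vanishes on the diagonal to exactly fourth order. Hence $\chi/|g_1^{\langle1/2\rangle}-g_2^{\langle1/2\rangle}|^4$ extends to a positive continuous function on $\mathbb R^2\setminus\{0\}$, homogeneous of degree zero. In particular,

$$\chi\asymp|g_1^{\langle1/2\rangle}-g_2^{\langle1/2\rangle}|^4\asymp\frac{(g_1-g_2)^4}{g_1^2+g_2^2}.\tag{10}$$

Also, for every $\theta>0$,

$$\chi(g_1,g_2)\le(1+\theta)\chi(\tilde g_1,\tilde g_2)+C_\theta\big[\chi(g_1,\tilde g_1)+\chi(g_2,\tilde g_2)\big].\tag{11}$$

To check (11), use the variables $g^{\langle1/2\rangle}$. If both displacements are small relative to the distance between the two points, the first term suffices by uniform continuity. Otherwise the bracket suffices by (10).

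**Step 2: an inequality on the line.** For $R\ge1$ let $\nu(dx)=(\gamma-2)R^{\gamma-2}x^{-1-\gamma}dx$ on $[R,\infty)$. This measure has second moment 1 and mass at most $R^{-2}$. Let $G$ be continuous, piecewise linear and compactly supported on $\mathbb R$. Put

$$t=|G'/G|,\qquad\mathcal N(G)=\int G'^2\min(1,Rt)^{\gamma-2},\qquad G_x(y)=G(y+x),$$

where integrals involving $t$ are over $\{G\ne0\}$. We claim, with constants independent of $R$, that

$$\int G'^2-\iint\big[(G_x-G)^2+\chi(G_x,G)\big]dy\,\nu(dx)\ge c\,\mathcal N(G),\tag{12}$$

$$\iint\chi(G_x,G)\,dy\,\nu(dx)\le C\,\mathcal N(G).\tag{13}$$

Let $U=G^{\langle2/p\rangle}$. The product $(U_x-U)(JU_x-JU)$ is the integral of $W(a)+W(a')$ over the pairs $a<a'$ lying between $U(y)$ and $U(y+x)$. For such a pair, $[y,y+x]$ contains a component $I$ of $\{a<U<a'\}$ that joins the two levels. The set of $y$ with $I\subset[y,y+x]$ has measure $(x-|I|)_+$. Since $\int_I|U'|\ge a'-a$,

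$$(x-|I|)_+\le\int_I\Big(\frac{x|U'|}{a'-a}-1\Big)_+ .$$

Sum over $I$ and integrate over the levels. In the term with $W(a)$ integrate first in $a'$, and conversely. The result is

$$\int(U_x-U)(JU_x-JU)\le x^2\int U'^2\int_0^1K(v)\big[W(U+vxU')+W(U-vxU')\big]dv\,dy,$$

where $K(v)=v-1-\log v\ge0$ and $\int_0^1K=\frac12$. Define

$$\varphi(r)=1-\tfrac12\big(|1+r|^{p-2}+|1-r|^{p-2}\big),\qquad\Phi(Y)=\int_Y^\infty r^{1-\gamma}\varphi(r)\,dr .$$

We have $U'^2W(U)=c_pG'^2$ and $|U'/U|=2t/p$. Integrating against $\nu$ shows that the left side of (12) is at least

$$2(\gamma-2)\int G'^2\int_0^1K(v)\,Y^{\gamma-2}\Phi(Y)\,dv\,dy,\qquad Y=2vRt/p .$$

So (12) follows once we show $\Phi(Y)\ge c\min(1,Y^{2-\gamma})$.

The function $\varphi$ is negative on $(0,1)$ and increases from $-\infty$ to $1$ on $(1,\infty)$. It thus changes sign once. An antiderivative of $(p-1)r^{-p}\varphi(r)$ is

$$\tfrac12\big[J(1/r+1)+J(1/r-1)\big]-J(1/r),$$

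which tends to zero at both $0$ and $\infty$. Hence $\int_0^\infty r^{-p}\varphi=0$. Since $r^{p+1-\gamma}$ is increasing, it follows that $\Phi(0)>0$. The function $\Phi$ first increases and then decreases, and $\Phi(Y)\sim Y^{2-\gamma}/(\gamma-2)$ at infinity. This proves (12).

For (13), let $\Delta=|G(y+x)-G(y)|$ and $L=\max(|G(y)|,|G(y+x)|)$. On the part of $[y,y+x]$ where $|G|\le L$ and $x|G'|\ge\Delta/2$, the integral of $|G'|$ is at least $\Delta/2$. Therefore

$$\frac1x\int_y^{y+x}x^2G'^2\min(1,xt)^2\ge\frac{\Delta^4}{16L^2}\ge c\,\chi(G(y+x),G(y)).$$

Integrate in $y$ and use $\int x^2\min(1,xt)^2\nu(dx)\le C\min(1,Rt)^{\gamma-2}$. This gives (13).

**Step 3: the operator.** Divide each unit cube of $\mathbb R^d$ into $d!$ simplices according to the order of the coordinates. For finitely supported $g$ on $\mathbb Z^d$, let $G(y)=\sum g(l)\Pi(y-l)$ be the piecewise linear interpolant, with hat function $\Pi\ge0$. Define

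$$Q(g)=\sum_{i=0}^s\int|f_i\cdot\nabla G|^2-\sum_{i=1}^s\iint|G(y+xf_i)-G(y)|^2dy\,\nu(dx).$$

Put $\mathcal D(n)=\sum_l(g(l+n)-g(l))^2$ and $\rho(a)=\int\Pi(y)\Pi(y+a)dy$. The function $\rho$ is nonnegative, is supported in $[-2,2]^d$, and satisfies $\sum_n\rho(a-n)=1$. Expanding the square gives

$$\int|G(y+a)-G(y)|^2dy=\sum_n\big(\rho(a-n)-\rho(n)\big)\mathcal D(n).$$

Each simplex has one edge in each coordinate direction, so $\int|\partial_iG|^2=\mathcal D(e_i)$. Each $\int\partial_iG\,\partial_jG$ is a local translation invariant form that vanishes on constants, hence a fixed finite combination of the $\mathcal D(n)$. Consequently

$$Q(g)=\sum_n(w_n-w_n')\mathcal D(n),\qquad w_n'=\sum_{i=1}^s\int\rho(xf_i-n)\,\nu(dx)\ge0 .$$

Here $w$ has fixed finite support and differs from the indicator of $\{e_0,\dots,e_s\}$ by $O(\vartheta+R^{-2})$. Set

$$B=\sum_n(w_n-w_n')(2-T^n-T^{-n}).$$

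Property 1 is immediate.

**Step 4: accretivity.** Let $g=u^{\langle p/2\rangle}$, $X(n)=\sum_l\chi(g(l+n),g(l))$ and $X_*=\sum_iX(e_i)$. Then

$$c_p^{-1}\langle Bu,Ju\rangle=Q(g)+\sum_n(w_n-w_n')X(n).$$

By (10), $X(n)\le CX_*$ on the support of $w$.

Suppose $\rho(a-n)\ne0$ and $y\in l+[0,1)^d$. Then $G(y)$ and $G(y+a)$ are convex combinations of values of $g$ at bounded distance from $l$ and $l+n$ respectively. By (10) and (11),

$$X(n)\le(1+\theta)\int\chi(G(y+a),G(y))\,dy+C_\theta X_* .$$

Use this with $a=xf_i$, and apply (12) and (13) on the lines parallel to $f_i$. Write $\mathcal N_i$ for the integral over $\mathbb R^d$ that defines $\mathcal N$, with $G'$ replaced by $f_i\cdot\nabla G$. We obtain

$$c_p^{-1}\langle Bu,Ju\rangle\ge\int|f_0\cdot\nabla G|^2+(c-C\theta)\sum_{i\ge1}\mathcal N_i+(1-C\vartheta-C_\theta R^{-2})X_* .$$

Fix $\theta$ small, then $R$ large, then $\vartheta$ small, so that both coefficients are positive. At almost every point some $|f_i\cdot\nabla G|$ is at least $c|\nabla G|$. Since $\gamma-2<1$, this gives

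$$\langle Bu,Ju\rangle\ge c\int|\nabla G|^2\min\Big(1,\frac{|\nabla G|}{|G|}\Big)\ge c\sum_{i,l}\frac{|g(l+e_i)-g(l)|^3}{|g(l+e_i)|+|g(l)|}.\tag{14}$$

For the last step, integrate over a simplex containing the given edge. There $|\nabla G|\ge|g(l+e_i)-g(l)|$ and $|G|\le|g(l)|+\sqrt d\,|\nabla G|$.

Now $\langle(T_i-T_i^{-1})u,Ju\rangle$ is the sum, over the pairs $(u_1,u_2)=(u(l+e_i),u(l))$, of

$$u_1Ju_2-u_2Ju_1-(2/p-1)(|u_1|^p-|u_2|^p),$$

because the last term telescopes. This expression is antisymmetric and its first derivatives vanish on the diagonal away from the origin. It therefore vanishes there to third order. By homogeneity, its modulus is at most $C|g_1-g_2|^3/(|g_1|+|g_2|)$. After decreasing $\vartheta$, property 2 follows from (14).

**Step 5: the symbol.** Take $g(l)=\psi(l/L)$, with $\psi$ smooth and compactly supported. Multiply both expressions for $Q(g)$ by $L^{2-d}$ and let $L\to\infty$. Dominated convergence applies because $\nu$ and $w'$ have finite second moments. Since $\int x^2d\nu=1$, the terms with $i\ge1$ cancel, leaving

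$$\sum_n(w_n-w_n')\int(n\cdot\nabla\psi)^2=\int(f_0\cdot\nabla\psi)^2 .$$

As $\psi$ is arbitrary, $\sum(w_n-w_n')nn^T=f_0f_0^T$. Hence

$$\sum B_ne^{\xi\cdot n}+(\xi\cdot f_0)^2=\sum_n(w_n-w_n')\big(2-2\cosh(\xi\cdot n)+(\xi\cdot n)^2\big).$$

Under the hypothesis of property 3, $\operatorname{Re}\xi\cdot n$ is bounded on the support of the sum. So the last factor is $O(\min(|\xi|^2|n|^2,|\xi|^4|n|^4))$. Finally, $\sum_{|n|>L}w_n'=O(L^{-\gamma})$ and $2<\gamma<4$. Summing over dyadic ranges of $|n|$ gives $O(|\xi|^\gamma)$. ∎
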